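\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A counting proof of Costa's\\ anticoncentration inequality in $\Z_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inequalities of Littlewood-Offord type bound the probability that a random sum takes a prescribed value. Costa proved one for the sum of $\ell\geq\ell_0$ i.i.d.\ random variables in $\Z_p$, with $p$ prime, whose point probabilities are at most $\lambda\leq 9/10$. It states that, for an absolute constant $\nu>0$, the point probabilities of the sum are at most $\lambda(3/\ell_0)^\nu$ whenever $p>\frac{2}{\lambda}(\ell_0/3)^\nu$.

We give a short counting proof of this theorem, which uses no Fourier analysis, no rearrangement inequality and no addition theorem. The summands need only be independent, and one can take $\nu=\log_3(70/69)>0.013$, where the original value was about $2\cdot10^{-12}$.
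\end{abstract}

\section{Introduction}
How likely is a sum of independent random variables to hit a given point? Littlewood and Offord \cite{LO} raised this question for signed sums of $\ell$ nonzero numbers, and Erd\H{o}s \cite{E} showed that the largest possible probability has order $\ell^{-1/2}$. Versions in finite groups were studied by Vaughan and Wooley \cite{VW}, by Griggs \cite{G}, and by Ju\v{s}kevi\v{c}ius and \v{S}emetulskis \cite{JS}, among others.

This note concerns the main result of Costa's paper \cite[Theorem 3.8]{C23}. For a discrete random variable $X$, write
$$Q(X)=\max_x\PP[X=x].$$
Let $p$ be a prime and let $Y=Y_1+\dots+Y_\ell$, where the $Y_i$ are i.i.d.\ in $\Z_p$ and $Q(Y_i)\leq\lambda\leq 9/10$. Costa found an absolute constant $\nu>0$ such that
\begin{equation}\label{main}
Q(Y)\leq\lambda\left(\frac{3}{\ell_0}\right)^{\nu}\qquad\text{whenever}\quad \ell\geq\ell_0\quad\text{and}\quad p>\frac2\lambda\left(\frac{\ell_0}{3}\right)^{\nu}.
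\end{equation}
His proof, which also appears in \cite{C26}, iterates a bound for three summands. That bound is reached in four stages: uniform distributions on sets of integers, through a theorem of Leader and Radcliffe; uniform distributions on symmetric subsets of $\Z_p$, through Fourier analysis; all uniform distributions; and all distributions. Each of the last three stages has two cases and constants that are determined numerically.

Other methods are available. Lev \cite{L}, building on Pollard's addition theorem, proved that arithmetic progressions are extremal among uniform distributions, and Madiman, Wang and Woo \cite{MWW} developed such rearrangement inequalities for general distributions. More recently, Nguyen, Tran and Vu \cite[Lemma 2.1]{NTV} gave a short proof of a Fourier moment estimate, by applying Kneser's theorem to the level sets of the Fourier transform and integrating over the levels. For $\ell\geq2$ it yields
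$$Q(Y)\leq\frac1p+\frac{20\lambda}{\sqrt{(1-\lambda)\ell}}.$$
This has the optimal decay $\ell^{-1/2}$, which neither \eqref{main} nor our argument provides. However, it exceeds the trivial bound $\lambda$ for all $\ell\leq400$, whereas \eqref{main} asserts a gain already for $\ell=4$.

Our purpose is to prove \eqref{main} in its whole range without any of these tools. In Section 2 we treat three independent summands, directly for arbitrary distributions. If $Q(Y_i)\leq\lambda\leq9/10$ and $p>2/\lambda$, we obtain
$$Q(Y_1+Y_2+Y_3)\leq\frac{69}{70}\,\lambda.$$
The idea is to look at the set $S$ of values that $Y_1+Y_2$ takes with probability close to $\lambda$. If $S$ had nearly $1/\lambda$ elements, then $S-S$ would be a proper nonzero subgroup of $\Z_p$. Hence $S$ is smaller, and $x-Y_3$ has a definite chance of missing it. In Section 3 we iterate this bound to get \eqref{main}, which completes the proof. Section 4 records the consequence for sums of random subsets of a given size.

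Several ingredients have earlier sources. Extracting a subgroup from the nearly maximal values of a convolution is an idea of Fournier \cite{Fo}. The version given by Diaconis, Shao and Soundararajan \cite[Section 5]{DSS}, for a set that is almost closed under the group operation, is the closest argument to ours that we know. Lemma \ref{coset} is the standard argument of intersecting translates, in the style of Freiman \cite{Fr}. The numerical inequality \eqref{four} is that of Clauser and Horne \cite{CH}. The iteration in Section 3 and the reduction in Section 4 follow \cite{C23}. Our contribution is to arrange Fournier's idea so that it applies to arbitrary bounded distributions, where it replaces all four stages of the original proof.

\section{The case of three summands}
We begin with two observations. The first says that if $x$, $y$ and $z$ are very likely values of a sum of two variables, then $x-y+z$ is a likely value too.

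\begin{lem}\label{triangle}
Let $Y_1,Y_2$ be independent random variables in $\Z_p$ with $Q(Y_1),Q(Y_2)\leq\lambda$, and let $g(x)=\PP[Y_1+Y_2=x]$. Then, for all $x,y,z\in\Z_p$,
$$g(x-y+z)\geq g(x)+g(y)+g(z)-2\lambda.$$
\end{lem}
\begin{proof}
Any four numbers $a,b,c,d\in[0,\lambda]$ satisfy
\begin{equation}\label{four}
ab+bc+cd-ad\leq\lambda(b+c).
\end{equation}
Indeed, the left-hand side is $bc+cd+a(b-d)$. This is at most $\lambda b+\lambda c$ if $b\leq d$, and at most $\lambda c+\lambda d+\lambda(b-d)$ if $b>d$.

Write $f_i(u)=\PP[Y_i=u]$, apply \eqref{four} to
$$a=f_1(u),\qquad b=f_2(x-u),\qquad c=f_1(y-x+u),\qquad d=f_2(x-y+z-u),$$
and sum over $u\in\Z_p$. The products $ab$, $bc$, $cd$ and $ad$ sum to $g(x)$, $g(y)$, $g(z)$ and $g(x-y+z)$ respectively, while $b$ and $c$ each sum to $1$.
\end{proof}

For a set $S$, put $S-S=\{x-y: x,y\in S\}$ and $S-S+S=\{x-y+z: x,y,z\in S\}$.

\begin{lem}\label{coset}
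If $S\subseteq\Z_p$ and $|S-S+S|<2|S|$, then $S-S$ is a subgroup.
\end{lem}
\begin{proof}
The hypothesis forces $S\neq\emptyset$. Let $h,h'\in S-S$. The sets $h+S$ and $h'+S$ have $|S|$ elements each and lie in $S-S+S$, so they intersect. This means that $h-h'\in S-S$.
\end{proof}

Conditioning on $X'$ shows that, for independent $X$ and $X'$,
\begin{equation}\label{mono}
Q(X+X')\leq Q(X).
\end{equation}
With three summands, the two lemmas improve this trivial bound by a constant factor.\footnote{The factor $69/70$ below takes the place of $1-2.27\cdot10^{-12}$ in \cite[Theorem 3.6]{C23} and of $1-1.3\cdot10^{-12}$ in \cite[Theorem 3.3]{C26}.}

\begin{thm}\label{three}
Let $0<\lambda\leq 9/10$, let $p>2/\lambda$ be a prime, and let $Y_1,Y_2,Y_3$ be independent random variables in $\Z_p$ with $Q(Y_i)\leq\lambda$. Then
$$Q(Y_1+Y_2+Y_3)\leq\frac{69}{70}\,\lambda.$$
\end{thm}
\begin{proof}
Let $g(x)=\PP[Y_1+Y_2=x]$ and
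$$S=\{x\in\Z_p:\ g(x)\geq 6\lambda/7\}.$$
By Lemma \ref{triangle}, $g\geq4\lambda/7$ on $S-S+S$. The values of $g$ sum to $1$, so
\begin{equation}\label{size}
|S-S+S|\leq\frac{7}{4\lambda}<p.
\end{equation}
Suppose that $\lambda|S|>9/10$. Then $2|S|>\frac{9}{5\lambda}>\frac{7}{4\lambda}$, so $S-S$ is a subgroup by Lemma \ref{coset}. Also $|S|>1$, because $\lambda\leq9/10$, so this subgroup is nonzero. Thus $|S-S+S|\geq|S-S|\geq p$, contradicting \eqref{size}.

Therefore $\PP[x-Y_3\in S]\leq\lambda|S|\leq9/10$ for every $x$. We have $g\leq\lambda$ everywhere by \eqref{mono}, and $g<6\lambda/7$ outside $S$. Hence
\[
\PP[Y_1+Y_2+Y_3=x]=\mathbb{E}\bigl(g(x-Y_3)\bigr)\leq\frac{6\lambda}{7}+\frac{\lambda}{7}\cdot\frac{9}{10}=\frac{69}{70}\,\lambda.\qedhere
\]
\end{proof}

\begin{rem}
For $9/10<\lambda<1$ and $p>2/\lambda$, the same proof with $\lambda$ in place of $9/10$ gives the factor $(6+\lambda)/7$. This is an explicit value for the constant $C_3(\lambda)$ of \cite[Remark 3.7]{C23}.
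\end{rem}

\section{Anticoncentration for longer sums}
Grouping the summands in threes repeatedly now gives the main theorem. We state it for every exponent up to
$$\nu_0=\log_3(70/69)>0.013,$$
so that it also contains \cite[Theorem 3.8]{C23} with the exponent used there.

\begin{thm}\label{general}
Let $0<\lambda\leq9/10$, $\epsilon>0$ and $0<\nu\leq\nu_0$, and let $p>\frac{2}{\lambda\epsilon}$ be a prime. Let $Y=Y_1+\dots+Y_\ell$, where the $Y_i$ are independent random variables in $\Z_p$ with $Q(Y_i)\leq\lambda$. If $\ell\geq3\epsilon^{-1/\nu}$, then
$$Q(Y)\leq\epsilon\lambda.$$
In particular, the choice $\epsilon=(3/\ell_0)^\nu$ gives \eqref{main} for every $\ell_0>0$.
\end{thm}
\begin{proof}
By \eqref{mono} we may assume that $\epsilon<1$. Put $C=3^{-\nu}$, so that $69/70\leq C<1$, and let $m\geq1$ be the integer with $C^m\leq\epsilon<C^{m-1}$.

We claim that, for $0\leq j\leq m$, every sum $X$ of $3^j$ consecutive variables $Y_i$ has $Q(X)\leq C^j\lambda$. For $j=0$ this is the hypothesis. Assume it for some $j<m$, and split a sum of $3^{j+1}$ consecutive variables into three blocks of length $3^j$. Since $C^j\lambda\leq9/10$ and $p>\frac{2}{\epsilon\lambda}>\frac{2}{C^j\lambda}$, Theorem \ref{three} applies to the three block sums with $C^j\lambda$ in place of $\lambda$. This proves the claim for $j+1$.

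Finally, $\epsilon<C^{m-1}$ gives $3^m<3\epsilon^{-1/\nu}\leq\ell$. By \eqref{mono},
\[
Q(Y)\leq Q(Y_1+\dots+Y_{3^m})\leq C^m\lambda\leq\epsilon\lambda.\qedhere
\]
\end{proof}

\begin{rem}\label{groups}
The only property of the abelian group $\Z_p$ that we used is that each of its nonzero subgroups has at least $p$ elements. Theorems \ref{three} and \ref{general} therefore hold, with the same proofs, in $\Z_k$ with $p$ the least prime factor of $k$. They also hold in $\Z$, with the condition on $p$ omitted.
\end{rem}

\section{An application: subsets of a given size}
Costa used his inequality to bound the probability that a random $\ell$-element subset of an $n$-element set has a given sum \cite[Section 4]{C23}. His hypothesis is $p>4n/\epsilon$ in $\Z_p$, while in $\Z_k$ he requires the prime factors of $k$ to exceed $n!$. By Remark \ref{groups}, his reduction now covers both cases under the first hypothesis. Bounds with a much better dependence on $\ell$ have been obtained by Fourier methods, notably by Pham and Sauermann \cite{PS} in $\Z_p$.

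\begin{thm}
Let $0<\epsilon\leq1$, $t=\lceil3(4/\epsilon)^{1/\nu_0}\rceil$, $n\geq2t^2$ and $t\leq\ell\leq n-t$. Suppose that every prime factor of $k$ exceeds $4n/\epsilon$. If $A\subseteq\Z_k$ has $n$ elements and $X$ is a uniformly random $\ell$-element subset of $A$, then
$$Q\Bigl(\sum_{v\in X}v\Bigr)\leq\frac{\epsilon}{n}.$$
\end{thm}
\begin{proof}
Replacing $X$ by $A\setminus X$ if necessary, we may assume that $\ell\leq n/2$. Draw the elements of $X$ one at a time and condition on the first $\ell-t$. The other $t$ form a uniformly random $t$-element subset of a set $B$ with $|B|\geq n/2$, and it suffices to prove the bound for their sum.

Let $Y_1,\dots,Y_t$ be independent and uniform on $B$. Theorem \ref{general} and Remark \ref{groups}, with $\lambda=2/n$ and with $\epsilon/4$ in place of $\epsilon$, give $Q(Y_1+\dots+Y_t)\leq\epsilon/(2n)$. The $Y_i$ are pairwise distinct with probability at least $1-\binom t2\frac2n\geq\frac12$. Conditioning on this event makes $\{Y_1,\dots,Y_t\}$ a uniformly random $t$-element subset of $B$, and it at most doubles each probability.
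\end{proof}

\end{document}
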